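# POLYTOPES ON WHICH THE RULE OF MAXIMIZING CRITERION IMPROVEMENT IS SLOW FOR EVERY CRITERION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend a result of Jeroslow from one criterion function to all of them. In each fixed dimension $d\ge4$ there are simple polytopes with at most $n$ facets on which, for every linear criterion and from every vertex, $t$ pivots of greatest improvement gain only a fraction $O(1/n+t/n^{[d/2]})$ of the range of the criterion. Both terms are best possible. As $d$ grows, $O(d^2)$ facets suffice to make any fixed fraction of the range cost $d^{(1/2-o(1))d}$ pivots. For a suitable fixed scaling and numbering of the inequalities, the same polytopes are equally slow under the rules of Dantzig and Bland.

## 0. Introduction

Following Klee and Minty [7], Jeroslow [6] showed that the Simplex Algorithm with the rule of maximizing criterion improvement can take on the order of $n^{[d/2]}$ pivots on a $d$-polytope with $n$ facets.¹ His induction produces *reversible* polytopes. These carry a long path from a vertex $p$ to a vertex $p^*$ for a criterion $\phi$, and an equally long path back for $-\phi$.

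If one polytope can be bad in two directions, can it be bad in all directions, and from all starting vertices? In other words, can slowness be a property of the feasible region alone?

The classical examples do not have this property. On a combinatorial cube, take as criterion the outer normal of a facet; the rule then finishes in at most one pivot. On Jeroslow's polytopes, take a criterion involving only the coordinates of the two- or three-dimensional polytope with which his induction begins. It has $O(n)$ values on the vertices, so every rule finishes in $O(n)$ pivots.

We show that the answer is nevertheless yes, and that no loss in the order of magnitude is needed. Every simple polytope of dimension $d\ge4$ can be approximated by polytopes with $n$ facets on which gaining a fixed fraction of the range of any criterion, from any vertex, takes on the order of $n^{[d/2]}$ pivots. This is the order of the largest possible number of vertices. Theorem 1 determines the slowest possible uniform rate of progress, up to a constant factor, on every time scale from one pivot upward. Theorem 2 treats growing dimension.

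Earlier lower bounds known to us prescribe the criterion. Avis and Chvátal [2] gave exponential examples for Bland's rule. Amenta and Ziegler [1] unified the classical constructions as deformed products and obtained the order $n^{[d/2]}$ for several rules. Disser and Mosis [5] found one family of programs which is exponential for every mixture of the three rules considered here, for a specified criterion and start. Closest in spirit are the results of Black [3] and of Black and Xue [4], whose programs are exponential for every choice of the *auxiliary* direction of the shadow rule. There too the criterion is fixed.

Our basic delaying device, an edge of very small gain placed in front of an edge of large gain, is Jeroslow's. Flattening a polytope so that many directions behave alike, and passing to an unbounded polyhedron by way of a cone, are also known devices; see [3, 4]. What we add is a way to replace every edge of a given polytope by a thin corridor which is slow in both directions and cannot be bypassed, at a small cost in facets.

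¹ As in [6], $[x]$ is the integer part of $x$.

## 1. The main construction

A polyhedron in $\mathbf R^d$ will always come with a numbered list of affine inequalities $f_i\ge0$. It is *nondegenerate* if at most $d$ of them are tight at any of its points. A nondegenerate polytope is simple. Each edge at a vertex is obtained by releasing one tight inequality, and two vertices are adjacent exactly when they share $d-1$ tight inequalities. Inequalities that are never tight may be discarded.

Given a linear criterion $\phi$, a *pivot* is a move to an adjacent vertex at which $\phi$ is strictly larger. We consider three rules for choosing among pivots:

- **(G)** maximize the increase of $\phi$;
- **(B)** release the inequality with the least number (Bland);
- **(D)** maximize the increase of $\phi$ per unit increase of the released $f_i$ (Dantzig).

Rule (G) does not depend on the description of the polytope. A path is *classical* if each of its pivots is allowed by at least one of the three rules. Thus ties may be broken arbitrarily, and the rule may change at every step.

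Put $\omega_Q(\phi)=\max_Q\phi-\min_Q\phi$. A simple polytope $Q$, with its description, is *$(T,\varepsilon)$-slow* if, for every linear $\phi$, every classical path of at most $T$ pivots increases $\phi$ by at most $\varepsilon\,\omega_Q(\phi)$.

Let $P$ be a simple $d$-polytope, $d\ge4$, with $n_0$ facets and $E$ edges. Let $\mathcal F$ be a family of faces of $P$, with codimensions between $m\ge2$ and $d-2$, satisfying the following condition:

$(*)$ every edge of $P$ lies in a 2-face which is contained in exactly one member of $\mathcal F$.

For all positive integers $J$ and $L$ we shall construct simple $d$-polytopes $Q\subseteq P$, arbitrarily close to $P$ in the Hausdorff metric, such that

$$
\begin{gathered}
Q\text{ has at most } n_0+6dJ|\mathcal F|+(8L+1)E\text{ facets,}\\
\text{and } Q \text{ is }\big(J^{[m/2]},\,4/L\big)\text{-slow.}
\end{gathered}\tag{1}
$$

We first draw the consequences. Let $U(d,n)$ be the largest number of vertices of a $d$-polytope with at most $n$ facets. McMullen's Upper Bound Theorem [9] gives $U(d,n)\le2\binom n{[d/2]}$.

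**Theorem 1.** *Let $P$ be a simple $d$-polytope, $d\ge4$. There is a constant $C=C(P)$ such that, for every $n\ge C$, there are simple $d$-polytopes $Q$ with at most $n$ facets, arbitrarily close to $P$, with the following property. For a suitable fixed description of $Q$ and every linear $\phi$, every classical path of $t$ pivots increases $\phi$ by at most*

$$C\left(\frac1n+\frac t{n^{[d/2]}}\right)\omega_Q(\phi).$$

*Conversely, there is $c_d>0$ such that, for every simple $d$-polytope $Q$ with at most $n$ facets, every $\phi\ne0$ and every $1\le t\le n^{[d/2]}$, some path of at most $t$ pivots of rule* (G) *increases $\phi$ by at least $c_d(1/n+t/n^{[d/2]})\,\omega_Q(\phi)$.*

**Proof** (assuming (1)). Let $\mathcal F$ consist of all 2-faces, so that $(*)$ holds and $m=d-2$. Put $C_1=n_0+6d|\mathcal F|+9E$. For $n\ge C_1$ take $J=L=[n/C_1]\ge n/(2C_1)$. Then $Q$ has at most $n$ facets. Cutting a path into pieces of at most $L^{[d/2]-1}$ pivots bounds its gain by

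$$\left(4/L+4t/L^{[d/2]}\right)\omega_Q(\phi).$$

For the converse, Larman [8] proved that the graph of $Q$ has diameter at most $2^{d-3}n$. Hence $\phi$ changes by at least $\omega_Q(\phi)/(2^{d-3}n)$ along some edge, and one pivot of (G) from the lower end of that edge gains at least as much. Also, a path of (G) from a minimizing to a maximizing vertex has fewer than $2n^{[d/2]}$ pivots. It splits into at most $3n^{[d/2]}/t$ pieces of at most $t$ pivots, one of which gains at least $t\,\omega_Q(\phi)/(3n^{[d/2]})$. Take the larger of the two gains. ∎

**Theorem 2.** *For every $\delta>0$ there is $d_0$ such that, whenever $d\ge d_0$, $0<\varepsilon\le1$ and $n\ge50d^2/\varepsilon$, some simple $d$-polytope with at most $n$ facets, suitably described, is $(T,\varepsilon)$-slow with*

$$T\ge U(d,n)^{1-\delta}\qquad\text{and}\qquad T\ge(n/d)^{(1-\delta)d/2}.$$

**Proof** (assuming (1)). Let $P$ be a simplex. Divide its vertices into $k=[\log d]$ classes of nearly equal size, and let $\mathcal F$ consist of the $\binom k2$ faces spanned by two classes. For large $d$, every edge lies in a triangle whose vertices meet exactly two classes. So $(*)$ holds, with $m=(1-o(1))d$.

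Take $L=\lceil4/\varepsilon\rceil\le5/\varepsilon$ and $J=[n/(6dk^2)]$. Then $6dJ|\mathcal F|\le n/2$, and for large $d$

$$n_0+(8L+1)E\le d+1+\frac{41\,d(d+1)}{2\varepsilon}\le\frac n2 .$$

Since $n/d\ge50d$, we have, uniformly in $n$ and $\varepsilon$,

$$\log J^{[m/2]}=(1-o(1))\frac d2\log\frac nd,\qquad \log U(d,n)\le(1+o(1))\frac d2\log\frac nd .$$

Both inequalities follow. ∎

The rest of this section proves (1). Rule (D) will be handled at the end by scaling. Until then, call a pivot *admissible* if (G) or (B) allows it, and call an edge *level* if the criterion is constant on it. Admissibility depends only on the values at a vertex and its neighbors and on the order of the edges at that vertex. We shall often use the following immediate observation.

**(S)** If no edge at a vertex is level, and the values at the vertex and its neighbors are changed by sufficiently small amounts, then the same edges are increasing, and every pivot admissible after the change was admissible before it.

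Our first lemma bends a facet slightly along prescribed hyperplanes. Let $X$ be a nondegenerate $d$-polytope, $d\ge3$, some of whose facets are *marked*. For each marked facet $F$, with inequality $f\ge0$, let affine functions $g_1,\dots,g_N$ be given with $g_1>\dots>g_N$ on $F$. Call the sets $F\cap\{g_j=0\}$ *creases*. Assume that no crease contains a vertex of $X$ or meets another marked facet. Form $X_\nu$ by replacing each marked inequality by the $N+1$ inequalities

$$f\ge\nu\,(g_1+\dots+g_j),\qquad j=0,\dots,N.\tag{2}$$

**Lemma 3.** *For small $\nu>0$ the polytope $X_\nu\subseteq X$ is nondegenerate. Its graph is obtained from that of $X$ by subdividing the edges where they meet creases and adding the edges of the creases. As $\nu\to0$, its vertices converge to the corresponding points of $X$.*

*At a vertex corresponding to a vertex of a crease, two inequalities* (2) *are tight, and releasing either leads along the subdivided edge. Releasing one of the other $d-2$ tight inequalities leads along the corresponding edge of the crease.*

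**Proof.** At a point of a marked facet, the sum $g_1+\dots+g_j$ is maximized by a single index $j$, except on the crease $g_j=0$, where exactly $j-1$ and $j$ maximize it. Give each $x\in X$ a *label*. It consists of the unmarked inequalities tight at $x$ and, for each marked facet containing $x$, the inequalities (2) whose indices are maximizing at $x$. No label has more than $d$ members. The points whose labels have $d$ members are the vertices of $X$ and the points where an edge meets a crease.

For such a point $x$, turn its label into a system of equations. If $x$ lies on the crease $g_j=0$, subtract the two equations (2) and divide by $\nu$, so that one of them is replaced by $g_j=0$. The resulting system is continuous in $\nu$ and nonsingular at $\nu=0$. Its solution therefore tends to $x$. For small $\nu$ it satisfies every inequality outside the label strictly, so it is a vertex of $X_\nu$ with exactly $d$ tight inequalities.

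Conversely, suppose that the same $d$ inequalities are tight at a point of $X_\nu$ for a sequence $\nu\to0$. They belong to the label of any limit of these points. Thus we have found all the vertices.

Finally, the graph described in the lemma is $d$-regular, and each of its edges joins two labels with $d-1$ common members. It is therefore the graph of $X_\nu$. The last assertions are read from the labels. ∎

We always number the inequalities (2) after all the others.

A *track of length $T$* consists of a nondegenerate polyhedron $R$, a linear criterion $\psi$ and a vertex $q_0$, such that:

- no edge is level at any vertex reachable from $q_0$ by pivots;
- every admissible path from $q_0$ which cannot be prolonged has at least $T$ pivots.

When $R$ is a polytope, (S) allows us to perturb $\psi$ so that no edge at all is level, and we always do so.

Let such a track on a polytope $R$ be given, together with a positive integer $L$. Put $N=8L$ and $\alpha=1/(100L)$. Choose a linear $\chi$ which is maximized at $q_0$ and has no level edge. Scale $\chi$ and $\psi$ so that $|\chi|,|\psi|\le\alpha$ on $R$. Choose $0<\tau<\alpha$ smaller than the absolute change of either function along any edge of $R$. Let $\theta_1,\dots,\theta_{4L}$ be the sequence

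$$\chi,\ \psi,\ -\psi,\ -\chi$$

repeated $L$ times. Define $\sigma_0=0$, $\sigma_{N+1}=1$, and

$$\sigma_{2i-1}=\frac i{4L+1}+\theta_i,\qquad \sigma_{2i}=\sigma_{2i-1}+\tau\qquad(1\le i\le4L).$$

On $R$ we have $\alpha<\sigma_1<\dots<\sigma_N<1-\alpha$, and

$$\left|\sigma_j-\frac{\lceil j/2\rceil}{4L+1}\right|\le2\alpha\qquad(0\le j\le N+1).\tag{3}$$

The *corridor* over $R$ is the following graph. Its vertices are the pairs $(j,q)$, where $0\le j\le N+1$ and $q$ is a vertex of $R$. We call $j$ the *layer*, and call the vertex *inner* if $1\le j\le N$. *Longitudinal* edges join $(j,q)$ to $(j+1,q)$. *Transverse* edges join inner vertices $(j,q)$ and $(j,q')$ when $q$ and $q'$ are adjacent in $R$.

For rule (B), the transverse edges at an inner vertex come first, in the order inherited from $R$, and the longitudinal edges come last. Put $\sigma(j,q)=\sigma_j(q)$.

**Lemma 4.** *There is $\rho>0$ with the following property. Let $\xi$ be a function on the vertices of the corridor with $|\xi-\sigma|\le\rho$ everywhere, or with $|\xi+\sigma|\le\rho$ everywhere.*

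(a) *No edge is level for $\xi$. Along every longitudinal edge, $\xi$ increases with the layer in the first case and decreases with the layer in the second.*

*Moreover, consider any $\xi$-increasing path in the corridor whose pivots from inner vertices are admissible.*

(b) *If it meets both layer $1$ and layer $N$, it has more than $LT$ pivots.*

(c) *If it has at most $T$ pivots, it increases $\xi$ by at most $4/(3L)$.*

**Proof.** Assertion (a) holds for $\pm\sigma$. By (S), for a sufficiently small $\rho\le\alpha$ it holds for $\xi$, and the path is also increasing and admissible for $\pm\sigma$.

Consider $\sigma$ first, and let $0\le l<L$. In layer $8l+1$ the longitudinal pivot gains only $\tau$. Both (G) and (B) prefer any available transverse pivot to it. The path can therefore leave this layer only at the maximum of $\chi$, which is $q_0$. From $(8l+2,q_0)$ the only pivot leads to $(8l+3,q_0)$. In that layer transverse pivots are again preferred, and the admissible ones are those of the track. So a path meeting both layers $8l+1$ and $8l+4$ makes at least $T$ pivots inside layer $8l+3$.

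For $-\sigma$ the layers are met in the opposite order. Up to constants, the criterion is $\chi$ on layers $8l+8$ and $8l+7$, and $\psi$ on layers $8l+6$ and $8l+5$. By the same argument, a path meeting both layers $8l+8$ and $8l+5$ makes at least $T$ pivots inside layer $8l+6$. Summing over $l$, and counting the longitudinal pivots too, gives (b).

Any eleven consecutive layers contain a quadruple $8l+1,\dots,8l+4$ and a quadruple $8l'+5,\dots,8l'+8$. A path of at most $T$ pivots therefore meets at most ten layers. By (3), it increases $\xi$ by at most

$$\frac5{4L+1}+4\alpha+2\rho<\frac4{3L}.\qquad∎$$

The next lemma is a form of the known bounds in [1, 6]. We prove it because we need the same track for both rules.

**Lemma 5.** *For all integers $r\ge2$ and $J\ge1$ there is an $r$-polytope with at most $6rJ$ inequalities carrying a track of length $J^{[r/2]}$ whose starting vertex does not minimize the criterion.*

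**Proof.** For $r=2$, take a polygon with $J+2$ vertices whose lowest and highest vertices are adjacent, and start at the second lowest vertex. For odd $r$ we begin the induction with a segment, which has two inequalities and carries a track of length 1.

Given a track of length $T$ on a polytope $R$, form the functions $\sigma_j$ with $L=J$. In $R\times[0,1]^2$, with coordinates $(y,s,z)$, mark the facet $z=0$ and put $g_j=s-\sigma_j(y)$. Lemma 3 gives a polytope with $8J+4\le12J$ more inequalities than $R$. Its graph contains the corridor over $R$, and has no further edges at inner vertices.

For small $\nu$, a small generic perturbation of the criterion $s$ is within $\rho$ of $\sigma$ on the corridor. Start at $(1,q_0)$, which is not a minimum. By Lemma 4(a), a path from there cannot end or leave the corridor before passing layer $N$. By Lemma 4(b), we have a track of length $JT$. ∎

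We next move a track into the corner of an orthant.

**Lemma 6.** *For all integers $r\ge2$ and $J\ge1$ there is a track of length $J^{[r/2]}$ on a nondegenerate polyhedron*

$$D=\{u\in\mathbf R^r:\ \mu_i\cdot u\ge\beta_i\ \text{ for all } i\}$$

*with at most $6rJ$ inequalities, such that all the vectors $\mu_i$ and all vertices of $D$ have strictly positive coordinates, and the criterion strictly decreases along every unbounded edge. These properties persist under small changes of the $\beta_i$.*

**Proof.** Take $(R,\psi,q_0)$ from Lemma 5. Move the origin to an interior point of $R$, and subtract a constant from $\psi$ so that it vanishes there. Since $q_0$ is not a minimum, the point can be chosen so that $\psi(q_0)>0$ and $\psi$ vanishes at no vertex. Write $R=\{x:a_i\cdot x\le1\}$ and put

$$D=\{(x,w):\ a_i\cdot x\le w\text{ for all }i,\ \ \psi(x)=1\}.$$

This is a section of the cone over $R\times\{1\}$. Its vertices are the points $(q,1)/\psi(q)$, where $q$ is a vertex of $R$ with $\psi(q)>0$, and they have the same tight inequalities as in $R$. An edge from such a $q$ to $q'$ gives a bounded edge of $D$ if $\psi(q')>0$. Otherwise it gives an unbounded edge, along which $w\to+\infty$.

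The criterion $-w$ takes the value $-1/\psi(q)$ at the vertex corresponding to $q$, so it orders these vertices as $\psi$ does. Rules (G) and (B) depend on the values only through their order. Hence the track is preserved.

Choose coordinates $x=(z,\psi(x))$ with $z\in\mathbf R^{r-1}$. The inequalities of $D$ take the form $w+c_i\cdot z\ge\text{const}$. Let $t_1,\dots,t_r$ be the vertices of a simplex in $\mathbf R^{r-1}$ containing all the $c_i$ in its interior, and use the affine coordinates

$$u_k=w+t_k\cdot z+M\qquad(1\le k\le r).$$

Then $\mu_i$ is the vector of barycentric coordinates of $c_i$, which is positive. For large $M$ the vertices are positive too.

Small changes of the $\beta_i$ preserve the feasible bases of a nondegenerate system and the directions of its edges. The last assertion follows from (S). ∎

We now construct $Q$ and prove (1), in five steps. Put $T=J^{[m/2]}$. The *slacks* of a face of $P$ are the functions $f_i$ belonging to the facets that contain it.

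*Step 1: the new inequalities.* For each $\Phi\in\mathcal F$, of codimension $r$, take a polyhedron $D_\Phi\subseteq\mathbf R^r$ from Lemma 6, and let $y_\Phi$ be the vector of the $r$ slacks of $\Phi$. For each edge $e$ of $P$, let $h_e$ be the sum of its $d-1$ slacks. For $\eta>0$, let $P_\eta$ be defined by the inequalities of $P$ together with

$$\mu_i\cdot y_\Phi\ge\eta\beta_i\quad\text{for each $\Phi$ and each inequality of }D_\Phi,\tag{4}$$

$$h_e\ge\eta B_e\quad\text{for each edge }e.\tag{5}$$

The numbers $B_e$ will be chosen below. The inequalities coming from any one $D_\Phi$ keep their relative order.

Every inequality of $P_\eta$ has the form $\ell_i\ge\eta b_i$, where $\ell_i$ is nonnegative on $P$, and $b_i=0$ for the original inequalities. In $P$, the left side of (4) vanishes exactly on $\Phi$, and that of (5) exactly on $e$. In particular $P_\eta\to P$ as $\eta\to0$.

*Step 2: the cross-sections.* Fix an edge $e$, with slacks $y=(y_1,\dots,y_{d-1})$. The functions $\ell_i$ that vanish identically on $e$ are the $y_k$, the function $h_e$, and the left sides of (4) for $\Phi\supseteq e$. All are linear forms in $y$. Put

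$$K_e=\{y\ge0:\ y_\Phi\in D_\Phi\text{ for all }\Phi\in\mathcal F\text{ containing }e\},$$

$$R_e=K_e\cap\{h_e=B_e\}.$$

We take $B_e$ larger than the value of $h_e$ at every vertex of $K_e$.

For large $B_e$, the polytope $R_e$ contains a copy of one of our tracks. To see this, choose by $(*)$ a 2-face $\Gamma\supset e$ contained in exactly one $\Phi\in\mathcal F$. Name the slacks so that those of $\Gamma$ are $y_1,\dots,y_{d-2}$ and those of $\Phi$ are $y_1,\dots,y_r$. Use $y_1,\dots,y_{d-2}$ as coordinates on the hyperplane $h_e=B_e$, and consider the points $(p,0)$, where $p$ is a vertex of $D_\Phi$.

At these points $y_1,\dots,y_r$ are positive, and $y_{d-1}$ is large when $B_e$ is large. Any other member of $\mathcal F$ containing $e$ does not contain $\Gamma$, so $y_{d-1}$ has a positive coefficient in each of its inequalities. For large $B_e$ those inequalities are therefore strict. Thus, near each point $(p,0)$, the polytope $R_e$ coincides with $D_\Phi\times\mathbf R_{\ge0}^{\,d-2-r}$.

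Take as criterion on $R_e$ that of $D_\Phi$ minus $y_{r+1}+\dots+y_{d-2}$. No edge at $(p,0)$ is level. The increasing edges are exactly those of $D_\Phi$, and they end at other points $(p',0)$. Hence $R_e$ carries a track of length $T$, provided it is nondegenerate, which we arrange next.

*Step 3: the graph of $P_\eta$.* All requirements so far hold on a nonempty open set of right sides in (4) and (5): the $\beta_i$ may vary independently in small intervals, and the $B_e$ may be any sufficiently large numbers.

Suppose that $d+1$ of the $\ell_i$ have a common zero in $P$. They then satisfy a nontrivial relation $\sum\lambda_i\ell_i=0$. Since $P$ is simple, this relation involves at least one of the inequalities (4) and (5). Fix one relation for each such set, and choose the right sides in our open set so that all the corresponding sums $\sum\lambda_ib_i$ are nonzero. None of these sets can then be tight at a point of $P_\eta$.

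A set of $d+1$ functions $\ell_i$ with no common zero in $P$ cannot be tight for small $\eta$ either, by compactness. So $P_\eta$ is nondegenerate for all small $\eta$. The right sides, and with them the $R_e$, are now fixed.

A vertex of $P_\eta$ solves $d$ independent equations $\ell_i=\eta b_i$. There are finitely many such systems. For small $\eta$, a system can therefore give a vertex only if its solution at $\eta=0$ lies in $P$. That solution is a vertex of $P$, since $d$ independent valid inequalities are tight there. Thus each vertex of $P_\eta$ lies within $O(\eta)$ of a vertex of $P$, which we call its *corner*.

Suppose that the two ends of an edge of $P_\eta$ have different corners. The $d-1$ functions $\ell_i$ belonging to this edge vanish at both corners. Their common zero set is a line meeting $P$ in a face, so the corners are the ends of an edge $e$ of $P$. In terms of the slacks of $e$, our edge lies on a line $y=\eta q$, where $q$ is a vertex of $K_e\cap\{h_e\ge B_e\}$. By the choice of $B_e$, the point $q$ is a vertex of $R_e$.

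Conversely, fix $e$, and let $s$ be an affine function equal to $0$ and $1$ at its two ends. Then $(y,s)$ are affine coordinates on $\mathbf R^d$. Any $\ell_i$ which does not vanish identically on $e$ is positive on its relative interior. For small $\eta$, all inequalities with such an $\ell_i$ are therefore strict on the prism

$$\{(y,s):\ y\in\eta R_e,\ \ \alpha\le s\le1-\alpha\}.\tag{6}$$

So the prism lies in the facet $F_e$ of $P_\eta$ defined by (5), and meets no $F_{e'}$ with $e'\ne e$. For each vertex $q$ of $R_e$, the line $y=\eta q$ meets $P_\eta$ in an edge running from $s=O(\eta)$ to $s=1+O(\eta)$. We call these edges the *strands* of $e$.

At an end of a strand, (5) and at least one inequality not belonging to $K_e$ are tight in addition to the inequalities of $K_e$ tight at $q$. Hence at most $d-2$ of the latter are tight, and $R_e$ is nondegenerate.

We have shown that every edge of $P_\eta$ either is a strand or joins two vertices with the same corner.

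*Step 4: the corridors.* For each $e$, form the functions $\sigma_j$ and the number $\rho$ of Lemma 4 from the track on $R_e$. These do not depend on $\eta$. Mark all the facets $F_e$, and on $F_e$ put

$$g_j=s-\sigma_j(y/\eta),\qquad j=1,\dots,8L.$$

These functions are strictly ordered on $F_e$, because $y/\eta\in R_e$ there. The creases are affine copies of $R_e$ inside the prism (6), and their vertices lie on the strands of $e$. So Lemma 3 applies. Let $Q$ be the resulting polytope. Its number of facets is at most the number in (1).

In the graph of $Q$, the strands of each edge $e$ have become the corridor over $R_e$. Every edge at an inner vertex belongs to that corridor, and these edges are ordered as Lemma 4 requires. Each remaining edge of $Q$ joins two vertices near one corner.

Normalize criteria by $\omega_P(\phi)=1$; the normalized criteria form a compact set. Let $V$ be the number of vertices of $P$, and put $\kappa=1/(12LV)$. In the coordinates of an edge $e$,

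$$\phi=a_e+\kappa_e s+\lambda_e\cdot y,$$

where $|\kappa_e|\le1$ and $\lambda_e$ is bounded independently of $\phi$. Call $e$, and its corridor, *steep* for $\phi$ if $|\kappa_e|\ge\kappa$.

If first $\eta$ and then $\nu$ are small, the vertex $(j,q)$ of this corridor is as close as we please to the point $y=0$, $s=\sigma_j(q)$. We may therefore choose $\eta$ and $\nu$ so that $Q$ is as close to $P$ as desired and the following hold simultaneously for all normalized $\phi$:

(i) On every steep corridor, $(\phi-a_e)/|\kappa_e|$ is within $\rho$ of $\operatorname{sign}(\kappa_e)\,\sigma$.

(ii) For every edge of $Q$ outside the steep corridors, there is a vertex $p$ of $P$ such that the values at both ends of the edge lie in $[\phi(p)-2\kappa,\ \phi(p)+2\kappa]$.

(iii) $\omega_Q(\phi)\ge3/4$.

It remains to fix the scaling of the inequalities. Let $v$ be an inner vertex of the corridor of $e$. The normalized criteria for which $e$ is steep form a compact set. By (i) and Lemma 4(a), none of them makes an edge at $v$ level. Hence the absolute rates of change compared by (D) at $v$ lie between two positive constants, which we may take to be the same for all $e$ and $v$.

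Multiply the $i$th inequality of $Q$ by $M^i$. This divides its rate by $M^i$, and affects neither (G) nor (B). For large $M$, rule (D) then agrees with (B) at these vertices. Consequently:

(iv) Every classical pivot from an inner vertex of a steep corridor is admissible.

*Step 5: the estimate.* Fix a normalized $\phi$ and a classical path of at most $T$ pivots. The intervals of values covered by its pivots have disjoint interiors. By (ii), all pivots outside the steep corridors together gain at most $4\kappa V=1/(3L)$.

Divide the other pivots into *runs*: maximal subpaths of one steep corridor all of whose intermediate vertices are inner. By (i) and (iv), Lemma 4 applies to each run.

If neither end of a run were inner, then by Lemma 4(a) the run would cross its whole corridor. By Lemma 4(b) it would have more than $T$ pivots, which is impossible. On the other hand, an end of a run can be inner only if it is the first or last vertex of the whole path. So there are at most two runs. By Lemma 4(c), each gains at most $4|\kappa_e|/(3L)\le4/(3L)$.

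By (iii), the total gain is at most

$$\frac1{3L}+\frac8{3L}=\frac3L\le\frac4L\,\omega_Q(\phi).$$

This proves (1), and with it Theorems 1 and 2. ∎

## 2. Concluding comments

For fixed $P$ and large $n$, the polytopes of Theorem 1 require on the order of $n^{[d/2]}$ pivots from minimum to maximum, and back, in every direction. No distribution on the nonzero criteria can lower this order.

Nor does a random start help. A path of (G) from a minimum visits on the order of $n^{[d/2]}$ vertices in the lower half of the range. By the Upper Bound Theorem, these form a fixed positive fraction of all vertices. From each of them, every classical path to an optimum has on the order of $n^{[d/2]}$ pivots.

Theorem 2 uses on the order of $d^2$ facets because a simplex has that many edges. If we ask only that every criterion have some bad starting vertex, linearly many facets suffice.

**Theorem 7.** *For $d\ge5$ there is a simple $d$-polytope with at most $22(d+1)$ facets, suitably described, such that for every $\phi\ne0$ there is a vertex from which every classical path to an optimum has at least $2^{[(d+1)/6]}$ pivots.*

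**Proof.** Let $P$ be a simplex, and divide its vertices into three classes of nearly equal size. Let $\mathcal F$ consist of the three faces spanned by two classes. Then $(*)$ holds. The three codimensions are at least $[(d+1)/3]\ge2$, and their sum is $d+1$.

Take $J=2$ and $L=1$. Carry out Steps 1–4, but impose (5) and build a corridor only for the $d$ edges at one vertex of $P$. The description of a given corridor, and properties (i) and (iv), do not use the presence of the other corridors. The number of inequalities is at most

$$(d+1)+12(d+1)+9d\le22(d+1).$$

For every normalized $\phi$, one of the $d$ chosen edges has $|\kappa_e|\ge1/2$, and so is steep. Start in layer $1$ of its corridor if $\kappa_e>0$, and in layer $N$ otherwise. Lemma 4(a) and (b) give the bound. ∎

We do not know whether $O(d)$ facets suffice for a polytope that is $(2^{cd},\varepsilon)$-slow, for fixed $c>0$ and $\varepsilon<1$. We have also made no estimate of the size of our coefficients.

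Finally, the proof needs a rule that can be made to prefer transverse edges to longitudinal ones for all steep criteria at once. It therefore does not cover the steepest-edge rule, which compares slopes and so remains sensitive to the transverse part of the criterion, however thin the corridor. Whether one polytope can make that rule slow in every direction is a natural next question.
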